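\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\bar x}
\newcommand{\tf}{\tilde f_*}
\newcommand{\sk}{\sigma_\kappa}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dis}{dis}

\title{Noisy SGD Recovers Every Two-Layer ReLU Network\\ in Polynomial Time from a Spiked Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

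\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for learning a two-layer ReLU teacher by gradient descent either restrict its weights or need resources exponential in its complexity. For standard Gaussian inputs, hardness results rule out a general polynomial guarantee. We show that this obstacle disappears when the Gaussian has a random mean and one large random spike, both independent of the teacher. On such data, noisy minibatch SGD with decreasing weight decay recovers \emph{every} two-layer ReLU teacher. The width, time and sample size are polynomial in the dimension, the number of teacher neurons, the range of the biases and the inverse accuracy. No separation, rank or sign condition is needed, and labels may be noisy. Although the training inputs lie close to a line, the student approximates the teacher on the whole input space, and its neurons align with the teacher's. For separated teachers, a centered Gaussian with two spikes also suffices. A correlational query lower bound shows that a polynomially thin input distribution is necessary.
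\end{abstract}

\section{Introduction}

A basic test of feature learning is whether gradient training can recover a two-layer teacher network. \citet{zhou2024} showed that weight decay makes this possible late in training: below a loss threshold $\eps_0$, gradient descent with decreasing weight decay finds the exact teacher directions. The expensive part is reaching the threshold. Their algorithm covers the span of the teacher neurons by a net, which takes $(1/\eps_0)^{O(r)}$ neurons when the span has dimension $r$. It also needs separated neurons, a non-degenerate second moment and an intermediate convex program.

With standard Gaussian inputs, no analysis can remove all of these costs. Some teachers defeat every efficient correlational query algorithm \citep{goel2020,diakonikolas2020}. With a little label noise, they defeat every efficient algorithm under a standard lattice assumption \citep{li2024}. A guarantee for all teachers must therefore use other data, which leads to the question:
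\begin{center}
\emph{Is there a simple input distribution, chosen without knowing the teacher,\\ on which gradient training learns every two-layer network efficiently?}
\end{center}
We show that a Gaussian distribution will do.

\begin{theorem}[Informal]
Draw $u,v\sim N(0,I_d)$ and train on inputs from $N(v,\ \ell^2uu^\top+s^2I_d)$, where $\ell$ and $1/s$ are polynomially large. For every two-layer ReLU teacher with $m_*$ neurons and polynomially bounded parameters, Algorithm~\ref{alg} (roughly, noisy SGD with decreasing weight decay) finds a network with error at most $\eps\sqrt{1+|x|^2}$ at every $x\in\R^d$. It runs in time $\poly(d,m_*,1/\eps)$, and the student neurons align with the teacher neurons.
\end{theorem}

The spike carries no information about the teacher. The teacher may have full rank, more neurons than dimensions, nearly cancelling neurons and a large information exponent. In particular, the theorem covers the teachers used in the hardness results above. Both layers are trained together from start to finish.

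Two effects combine in the proof. First, on data near a line the activation pattern of a neuron is governed by two of its coordinates. The other coordinates enter almost linearly, so the noise only has to search a space of constant dimension. Second, a small training loss says little about inputs far from the line, but a small loss \emph{at nearly minimal norm} determines the network everywhere. Weight decay supplies this minimality.

The result has costs. The thickness $s$ depends on the target accuracy, and the exponents are large. The algorithm uses a slightly smoothed ReLU, adds a small quartic term to the weight decay, and jitters the inputs when the teacher is not separated.

\subsection{Related works}

\paragraph{Gradient training in the teacher-student setting}
Global guarantees are known for a single neuron \citep{xu2023}, for orthogonal teachers \citep{li2020} and for low-rank targets with a non-degenerate second moment \citep{damian2022}. Local guarantees appear in \citet{zhou2021,akiyama2021,zhou2024}. From \citet{zhou2024} we take the linear skip term, the halving schedule for weight decay, and the use of a dual certificate \citep[see also][]{poon2023} to turn a small optimality gap into alignment.

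\paragraph{Other algorithms}
For standard Gaussian inputs, fully polynomial algorithms were recently found for \emph{positive} combinations of ReLUs \citep{diakonikolas2026,zheng2026}. With exact queries, \citet{chen2021} learn every two-layer network by a special-purpose algorithm, following \citet{milli2019}. Their algorithm reads off the jumps of the gradient along a random line, and uses the fact that nearby jumps come from nearby neurons. We use both ideas in our analysis. The new point is that SGD on the square loss carries out the recovery by itself, from noisy i.i.d.\ samples.

\paragraph{Helpful input distributions}
Spiked covariance is known to help when the spike is correlated with the target \citep{mousavi2023}. Target-independent distributions help layer-wise gradient descent learn parities and juntas \citep{abbe2023,medvedev2026}. Gradient descent can also emulate general algorithms on specially wired networks \citep{abbe2020}. Our student is an ordinary fully connected network, and our target class is all two-layer ReLU networks.

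\paragraph{Noisy training}
General rates for mean-field Langevin dynamics are exponential in the inverse temperature \citep{chizat2022,nitanda2022}. We use only the time-averaged Fisher information bound, as in \citet{bala2022}, and combine it with a path argument in the style of \citet{holley1989}. That a small neuron can grow in a direction violating dual feasibility is an idea from \citet{chizat2018,wei2019}. The difficulty here is to find that direction with polynomially many neurons in high dimension. Linearizing at a fixed activation pattern is as in \citet{pilanci2020}, and our discretization follows \citet{dalalyan2017,raginsky2017}.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random variables. The letter $C$ denotes an absolute constant and $g$ a fresh standard normal. To absorb biases, an \emph{input} is a vector $x\in\R^{d+1}$ with last coordinate $1$. The last basis vector is $e$, and $w^\circ\in\R^d$ denotes the first $d$ coordinates of $w$.

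\paragraph{Teacher-student setup}
With $\sigma(r)=\max\{r,0\}$, the teacher is
\[
f_*(x)=\sum_{i=1}^{m_*}a_i^*\sigma(w_i^*\cdot x)+w_0^*\cdot x,\qquad |w_i^*|=1\ (i\ge1),\qquad \sum_i|a_i^*|+|w_0^*|\le1 .
\]
Every network has this form after rescaling. Let $B\ge1$ satisfy $|w_i^{*\circ}|\ge1/B$ for $i\ge1$, so that $B$ bounds the distance of the teacher's hyperplanes from the origin. Labels satisfy $\E[y\mid x]=f_*(x)$ and $\mathrm{Var}(y\mid x)\le B$.

The student uses the smoothed ReLU $\sk(r)=\E\,\sigma(r+\kappa g)$ and a skip term with a fixed multiplier $N$:
\[
f(x;\theta)=\sum_{j=1}^m a_j\sk(w_j\cdot x)+N\beta\cdot x,\qquad \theta_j=(a_j,w_j),\qquad\theta=(\theta_1,\dots,\theta_m,\beta).
\]

\paragraph{Input distribution}
Let $d\ge2$. Draw $u_1,u_2\sim N(0,I_d)\times\{0\}$ once, independently of the teacher, and put $u=u_1$. Training inputs are
\[
x=\bx+sz,\qquad z\sim N(0,I_d)\times\{0\},
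\]
where $\bx$ is independent of $z$ and follows one of two models.
\begin{itemize}
\item \emph{Line model:} $\bx=v+tu$, with $v=e+u_2$ and $t\sim N(0,\ell^2)$.
\item \emph{Centered model:} $\bx=v+t_1u_1+t_2u_2$, with $v=e$ and independent $t_1,t_2\sim N(0,\ell^2)$.
\end{itemize}
Let $S$ be the linear span of the support of $\bx$, so $\dim S\le3$. We always decompose a weight vector as $w=p+q$ with $p\in S$ and $q\perp S$. Then $w\cdot x=p\cdot\bx+s\,w\cdot z$.

\paragraph{Loss and algorithm}
Given a sample $(x,y)$ and an independent input $\tilde x$, the learner trains on $(x',y)$, where
\begin{equation}\label{eq:jitter}
x'=v+\sqrt{1-h^2}\,(x-v)+h(\tilde x-v).
\end{equation}
This jitter preserves the input distribution, and $h=0$ switches it off. Let $\tf(x')=\E[y\mid x']$ and let $R=f(\cdot\,;\theta)-\tf$ be the residual. The regularized square loss is, up to an additive constant,
\begin{equation}\label{eq:loss}
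F_\lambda(\theta)=\frac12\|R\|^2+\frac\lambda2|\theta|^2+\frac{\lambda\iota m}{4}\sum_j|w_j|^4 .
\end{equation}
Here $\iota$ is tiny, so the last term matters only for neurons much longer than the typical length $m^{-1/2}$.

\begin{algorithm}[ht]
\caption{Noisy SGD with decreasing weight decay}\label{alg}
$\theta\leftarrow0$, \ $\lambda\leftarrow N$\\
\While{$\lambda\ge s^2/N$}{
 set $\tau=\lambda/(N^4m)$ and draw $n$ uniformly from $\{1,\dots,T/\eta\}$\\
 \For{$n$ steps}{
 compute the stochastic gradient $\widehat\nabla F_\lambda(\theta)$ on $1/\eta$ fresh pairs $(x',y)$\\
 $\theta\leftarrow\theta-\eta\widehat\nabla F_\lambda(\theta)+\sqrt{2\eta\tau}\cdot(\text{standard Gaussian vector})$
 }
 $\lambda\leftarrow\lambda/2$
}
\KwOut{$\theta$}
\end{algorithm}

All hyperparameters are set by one number $M$:
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=2M,\qquad N=M^{100},\qquad s=N^{-C_1},\qquad \iota=s^{1/10},\\
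m=\lceil s^{-3}\rceil,\qquad \kappa=s^{9/10}/\sqrt m,\qquad T=\lceil s^{-C_2}\rceil,\qquad\eta=T^{-C_3}.
\end{gathered}
\end{equation}
Here $C_1,C_2,C_3$ and, below, $C_0$ are large absolute integers, chosen in this order. The width, the number of steps and the number of samples are all $\poly(M)$.

In the proofs, $O_*(\cdot)$ hides a factor $N^C$ whose exponent does not depend on $C_1$. We choose $C_1$ so large that each of the finitely many terms $O_*(\iota)$ below is at most $N^{-10}$.

\section{Main results}

\begin{theorem}[Main result]\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $M\ge(C_0dm_*B/\eps\delta)^{C_0}$. Run Algorithm~\ref{alg} in the line model with $h=M^{-16}$. For every teacher, with probability at least $1-\delta$ over $u_1,u_2$ and the training, the output satisfies
\begin{enumerate}
\item[(i)] $|f(x;\theta)-f_*(x)|\le\eps|x|$ for every input $x$;
\item[(ii)] $\displaystyle\sum_{j}|a_j||w_j|\,\min_{i\ge1,\,\pm}\Big|\frac{w_j}{|w_j|}\pm w_i^*\Big|\le\eps$.
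\end{enumerate}
Part (i) also holds when $\sk$ is replaced by the exact ReLU in the output network.
\end{theorem}

By (i), the error is small under every test distribution with bounded second moment, including the standard Gaussian. By (ii), almost all of the student's weight lies along teacher directions. The sign ambiguity is unavoidable, since $\sigma(r)-\sigma(-r)$ is linear.

Under a weak form of the separation assumption of \citet{zhou2024}, neither the jitter nor the random mean is needed.

\begin{theorem}[Separated teachers]\label{thm:sep}
Suppose $\min_\pm|w_i^*\pm w_j^*|\ge\Delta$ whenever $a_i^*a_j^*<0$, where $\Delta\in(0,1]$. Let $M\ge(C_0dm_*B/\eps\delta\Delta)^{C_0}$. Then the conclusions of Theorem~\ref{thm:main} hold with $h=0$, in the line model and in the centered model.
\end{theorem}

Finally, the data must be thin. The next statement adapts the argument of \citet{song2017,shamir2018}.

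\begin{proposition}\label{prop:lower}
For $m_*\ge3$ there are $e^{\Omega(d)}$ teachers, each with $m_*$ neurons, $B=2$, $\Delta=\Omega(1/m_*)$ and $\sup_{|x^\circ|\le1}|f_*|\ge1/(8m_*^2)$, with the following property. Let $x=\bx+sz$, where $\bx$ has any distribution and is independent of $z$. Let $\|\phi(x)\|\le1$ and $\alpha\ge2\exp(-\min\{m_*,s^2m_*^2\}/25)$. Then $|\E[\phi(x)f_*(x)]|\le\alpha$ for all but $2/\alpha^2$ of these teachers.
\end{proposition}

For example, take $d=m_*$ and $s\ge m_*^{-0.99}$. Then polynomially many correlational queries of inverse polynomial tolerance cannot distinguish all these teachers from zero, even if each query uses its own distribution of $\bx$. Gradients of the square loss depend on the teacher only through such queries.

\section{Proof overview}\label{sec:overview}

The proof has three steps. We describe the teacher along a line, show that training reaches the teacher's regularization cost, and show that any network which does so is close to the teacher.

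\subsection{The teacher along a line}
Flipping signs and adjusting $w_0^*$, we may assume $w_i^*\cdot u>0$ for $i\ge1$. We still have $\sum_i|a_i^*|\le1$ and $|w_0^*|\le1$. On a line $v'+\R u$, a neuron $w$ with $w\cdot u>0$ switches on at its \emph{knot} $k(w)=-(w\cdot v')/(w\cdot u)$. Write $k_i=k(w_i^*)$.

\begin{definition}[Generic line]
The line $v'+\R u$ is generic if $|u|,|v'|\le M$ and, for all $i,j\ge1$,
\[
w_i^*\cdot u\ge1/M,\qquad |k_i|\le M,\qquad |w_i^*-w_j^*|\le M|k_i-k_j| .
\]
\end{definition}

\begin{lemma}[Random lines are generic]\label{lem:generic}
With probability at least $1-\delta/2$ the following hold.
\begin{enumerate}
\item[(i)] $\E|x|^2\le N$, and $\|p\cdot\bx\|\ge|p|/M$ for all $p\in S$.
\item[(ii)] In the line model, $v+\R u$ is generic. In the centered model, $e+t_2u_2+\R u$ is generic for a set of $t_2\in[1,2]$ of measure at least $1/2$.
\end{enumerate}
\end{lemma}

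We condition on this event from now on. On a generic line, define $\nu:\R\to\R^{d+1}$ by $\nu(k_i)=w_i^*$, linear between consecutive knots and constant beyond them. Then
\begin{equation}\label{eq:nu}
\nu\text{ is $M$-Lipschitz},\qquad|\nu|\le1,\qquad\nu\cdot u\ge1/M .
\end{equation}
The jitter replaces each teacher neuron by a small cloud of neurons.

\begin{claim}\label{cl:target}
We have $\tf(x)=\sum_ia_i^*\,\E\,\sigma(\xi_i\cdot x)+\xi_0\cdot x$ for a fixed vector $\xi_0$ and random vectors $\xi_i$ with $|\xi_i^\circ|\le1$, $\xi_i\cdot u\ge1/(2M)$ and
\begin{equation}\label{eq:close}
|\xi_0-w_0^*|+\E|\xi_i-w_i^*|+M\,\E|k(\xi_i)-k_i|\le CM^2h .
\end{equation}
If $h>0$, then $k(\xi_i)$ is Gaussian with standard deviation at least $h$, and it determines $\xi_i$.
\end{claim}

To measure how much one new neuron could gain against a residual $R$, freeze its activation pattern at $\bx$:
\[
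\Phi_R(w)=\big\langle R,\ \ind\{w\cdot\bx>0\}\,w\cdot x\big\rangle,\qquad \cD(R)=\sup_{|w|=1,\ p\ne0}|\Phi_R(w)| .
\]
The seminorm $\cD$ satisfies $\cD(R)\le\sqrt N\|R\|$. The next lemma assigns a cost $A_*$ to the teacher and certifies it from both sides.

\begin{lemma}[Teacher cost and dual certificate]\label{lem:cert}
There is $A_*\in[0,2]$ with the following properties.
\begin{enumerate}
\item[(i)] For every $R\in L^2$, $\ |\langle R,\tf-\xi_0\cdot x\rangle|\le A_*\cD(R)+Cs^{3/2}\|R\|$.
\item[(ii)] On each generic line of Lemma~\ref{lem:generic} there is an $M^{32}$-Lipschitz $\chi:\R\to[-1,1]$, supported within $M^{-8}$ of the knots $k_i$, such that $\psi=\chi\nu$ satisfies
$\sum_ia_i^*\,\E[\psi(k(\xi_i))\cdot\xi_i]\ge A_*-CM^{-7}$.
\end{enumerate}
\end{lemma}

\subsection{One epoch of training}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $s^2/N\le\lambda\le N$. If an epoch of Algorithm~\ref{alg} starts with $F_\lambda\le6\lambda$, then with probability at least $1-21/N$ it ends with $F_\lambda\le\lambda(A_*+2/N)$.
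\end{lemma}

The conclusion implies the hypothesis for $\lambda/2$, so the lemma can be iterated. Section~\ref{sec:descent} explains its proof.

\subsection{Recovery}

\begin{lemma}[Structure of approximate minima]\label{lem:structure}
Suppose $\lambda\le2s^2/N$, $F_\lambda(\theta)\le\lambda(A_*+2/N)$ and $w_j\cdot u\neq0$ for all $j$. Then all conclusions of Theorem~\ref{thm:main} hold with $CM^{-3/2}$ in place of $\eps$.
\end{lemma}

Section~\ref{sec:structure} explains this step. Appendix~\ref{app:main} combines the lemmas.

\section{Descent direction and escape: the benefit of noise}\label{sec:descent}

Fix $\lambda\in[s^2/N,N]$ and write $F=F_\lambda$ and $\gamma=N^{-3}$. If no new neuron can gain noticeably more than its weight decay, then shrinking the network is a descent direction.

\begin{lemma}[Descent direction]\label{lem:descent}
There is a smooth vector field $X$ with $|X(\theta)|\le|\theta|+1$ and $|\dv X|\le Cmd$ such that
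\[
F\le N\lambda\ \text{ and }\ \cD(R)\le(1+\gamma)\lambda\quad\Longrightarrow\quad X\cdot\nabla F\ge F-\lambda A_*-C\lambda/N^2 .
\]
\end{lemma}

If instead $\cD(R)>(1+\gamma)\lambda$, a useful neuron is missing and the gradient may vanish. This is where noise helps. For a smooth positive density $\mu$ on parameters, let
\[
I(\mu)=\int_{|\theta|\le N}|\nabla\log\mu+\nabla F/\tau|^2\,d\mu .
\]
Langevin dynamics makes $I$ polynomially small, on average over a polynomial time, for any landscape of this size.

\begin{lemma}[No neuron is missing]\label{lem:escape}
$\Pr_{\theta\sim\mu}\big[F\le N\lambda,\ \cD(R)>(1+\gamma)\lambda\big]\le s^{-O(1)}\big(e^{-N}+\sqrt{I(\mu)}\big)$.
\end{lemma}

To prove this, take a short neuron, shrink it to zero, and grow it again in the missing direction. By approximate homogeneity the energy barely rises along the way. However, shrinking all $d+2$ coordinates compresses volume exponentially, so this path is too narrow to be useful. On thin data the energy is almost quadratic in $q$. We can therefore let $q$ follow its conditional optimum and compress only $(a,p)$, at a polynomial cost.

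One case needs more care. When $p$ is close to zero, the smoothing destroys homogeneity and the neuron could be trapped. The identity $r\sk'+\kappa^2\sk''=\sk$ gives a maximum principle that excludes such traps.

\section{Structure of approximate minima}\label{sec:structure}

The training loss controls the gradient of the residual along the line, at the price of a factor $1/s$. This gradient jumps by $a_jw_j$ at the knot of neuron $j$. Small loss therefore says that, near each knot, the student's vectors $a_jw_j$ have the same sum as the teacher's.

Many sets of neurons have that sum, and they differ away from the line. But the triangle inequality is tight only for parallel vectors, so at nearly minimal norm each student neuron must be close to $\nu(k(w_j))$. The certificate $\psi$ makes this quantitative.

Once the direction of a neuron is a known function of its knot, the value of the network at any test point becomes a \emph{linear} functional of the gradient jumps. That functional is again controlled by the training loss. The argument is a quantitative form of the continuity theorem of \citet{reshetnyak1968}, and it never needs to tell two close teacher neurons apart.

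\section{Conclusion}

One random spike and a random mean turn the learning of two-layer ReLU networks from a hard problem into one that noisy SGD solves for every teacher. The spike makes the search for a missing neuron low-dimensional, and weight decay extends the fit from a line to the whole space. We do not know whether the smoothing and the quartic penalty can be dropped, or whether a fixed thickness $s$ allows convergence to zero error for separated teachers. It would also be interesting to replace the exact spike by a rapidly decaying spectrum.

\appendix

\section{Some properties of Gaussian smoothing}

Let $\varphi$ be the standard normal density. Then $\sk'(r)=\Pr[r+\kappa g>0]$, $\sk''(r)=\varphi(r/\kappa)/\kappa$, and
\begin{equation}\label{eq:ode}
r\sk'+\kappa^2\sk''=\sk,\qquad r\sk''+\kappa^2\sk'''=0 .
\end{equation}

\begin{claim}\label{cl:anti}
If $Z$ is Gaussian (possibly constant) and $\|Z\|>0$, then $\Pr[|Z|\le r]\le Cr/\|Z\|$ for all $r\ge0$.
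\end{claim}
\begin{proof}
We may assume $\|Z\|=1$ and $r\le1/4$. If the standard deviation $b$ is at least $1/2$, the density is bounded. Otherwise $|\E Z|\ge1/2$, and the density on $[-r,r]$ is at most $b^{-1}e^{-1/(32b^2)}\le C$.
\end{proof}

It follows that $\E e^{-Z^2/\kappa^2}\le C\kappa/\|Z\|$. Each of $|\sk-\sigma|/\kappa$, $|\sk'-\sigma'|$ and $\kappa\sk''$ is at most $e^{-r^2/(2\kappa^2)}$ at $r$. By Lemma~\ref{lem:generic}(i), for $Z=p\cdot\bx$ or $Z=w\cdot x$ with $p\ne0$,
\begin{equation}\label{eq:smooth}
\kappa^{-1}\|(\sk-\sigma)(Z)\|+\|(\sk'-\sigma')(Z)\|+\kappa\|\sk''(Z)\|\le C\sqrt{M\kappa/|p|}.
\end{equation}

\section{Useful facts and proof of Theorems~\ref{thm:main} and~\ref{thm:sep}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
With probability $1-\delta/4$ we have $|u_1|,|u_2|\le C\sqrt{d/\delta}$, and both $|u_1|$ and the distance from $u_2$ to $\R u_1$ are at least $\delta/C$. The vector $v$ has distance at least $1$ from the span of $u_1,u_2$. So the Gram matrix of $(v,u_1)$ in the line model, or of $(v,u_1,u_2)$ in the centered model, has determinant at least $(\delta/C)^4$ and trace at most $Cd/\delta$. Its least eigenvalue is therefore at least $M^{-2}$. Also $\E|x|^2\le CM^4$. This gives (i).

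For (ii), fix $t_2\in[1,2]$ and let $v'=e+t_2u_2$. The line model is the case $t_2=1$. Put $b_i=w_i^*/(w_i^*\cdot u)$. Given $u$, the difference $k_i-k_j=-(b_i-b_j)\cdot v'$ is Gaussian with $L^2$ norm at least $|b_i-b_j|$. By Claim~\ref{cl:anti} and a union bound, with probability $1-\delta/8$,
\[
|u|,|v'|\le C\sqrt{d/\delta},\qquad w_i^*\cdot u\ge\frac{\delta}{Cm_*B},\qquad|k_i-k_j|\ge\frac{\delta\,|b_i-b_j|}{Cm_*^2}\quad\text{for all }i,j .
\]
Moreover $|w_i^*-w_j^*|\le2|b_i-b_j|/|b_i|\le2|u||b_i-b_j|$. Hence the line is generic. By Markov's inequality, the non-generic $t_2$ have measure more than $1/2$ with probability at most $\delta/4$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:target}]
If $h=0$, take $\xi_i=w_i^*$. Otherwise we are in the line model. Let $c_h=\sqrt{1-h^2}$. The pair $(x,x')$ is exchangeable, so given $x'$ the input $x$ has the law of $v+c_h(x'-v)+h(\tilde x-v)$ with a fresh $\tilde x$. The formula for $\tf$ therefore holds with
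\[
\xi_i=c_hw_i^*+(1-c_h)(w_i^*\cdot v)\,e+h_i\,g\,e,\qquad h_i^2=h^2\big(\ell^2(w_i^*\cdot u)^2+s^2|w_i^{*\circ}|^2\big),
\]
where the last term of $\xi_i$ is omitted for $i=0$. For $i\ge1$ we get $k(\xi_i)=c_h^{-1}\big(k_i-h_ig/(w_i^*\cdot u)\big)$, and $h\ell\le h_i/(w_i^*\cdot u)\le2h\ell$. All the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sep}]
At the start, $F_N(0)=\frac12\|\tf\|^2\le\frac12\|f_*\|^2\le N$. A successful epoch ends with $F_{\lambda/2}\le F_\lambda\le3\lambda$, so Lemma~\ref{lem:epoch} applies to the next one. There are $O(\log N)$ epochs, so all of them succeed with probability at least $1-\delta/2$. The last epoch has $\lambda\le2s^2/N$, and the injected noise ensures $w_j\cdot u\ne0$ almost surely. Lemma~\ref{lem:structure} completes the proof, since $CM^{-3/2}\le\eps$.
\end{proof}

\section{Dual certificate}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
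For each realization $\xi$ of $\xi_i$,
\[
\big|\sigma(\xi\cdot x)-\ind\{\xi\cdot\bx>0\}\,\xi\cdot x\big|\le|s\,\xi\cdot z|\ \ind\{|\xi\cdot\bx|\le|s\,\xi\cdot z|\}.
\]
The variable $\xi\cdot\bx$ is independent of $z$ and has standard deviation at least $\ell\,\xi\cdot u\ge1$. So the right side has $L^2$ norm at most $Cs^{3/2}$. For (i) it thus suffices to show
\begin{equation}\label{eq:cost}
\Big|\sum_ia_i^*\,\E\,\Phi_R(\xi_i)\Big|\le A_*\cD(R).
\end{equation}

\paragraph{Separated teachers, $h=0$.}
Take $A_*=\sum_i|a_i^*|$, which makes \eqref{eq:cost} immediate. Knots of neurons with opposite signs are at least $\Delta/M>M^{-8}$ apart. Let
\[
\chi(t)=\max_{i:\,a_i^*>0}(1-M^8|t-k_i|)_+-\max_{i:\,a_i^*<0}(1-M^8|t-k_i|)_+ ,
\]
with empty maxima equal to zero. Then $a_i^*\psi(k_i)\cdot w_i^*=|a_i^*|$, which gives (ii).

\paragraph{Arbitrary teachers, $h=M^{-16}$.}
Let $\varphi_i$ be the density of $k(\xi_i)$, and let $\xi_i(k)$ be the value of $\xi_i$ when its knot is $k$. Define
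\[
\Gamma(k)=\sum_ia_i^*\varphi_i(k)\xi_i(k),\qquad c(k)=\sum_ia_i^*\varphi_i(k),\qquad A_*=\int|\Gamma| .
\]
Put $Y(k)=\E[R\,\ind\{t>k\}\,x]$. The sum in \eqref{eq:cost} equals $\int Y\cdot\Gamma$. Let $w\perp v+ku$, so that $w\cdot\bx=(w\cdot u)(t-k)$. Then $Y(k)\cdot w$ equals $\Phi_R(w)$ if $w\cdot u>0$ and $-\Phi_R(-w)$ if $w\cdot u<0$. Hence $|Y(k)\cdot w|\le\cD(R)|w|$, and by continuity this also holds when $w\cdot u=0$. Since $\Gamma(k)\perp v+ku$, we get \eqref{eq:cost}.

By \eqref{eq:nu} and \eqref{eq:close}, both $\E|\xi_i-\nu(k(\xi_i))|$ and $\E|\nu(k(\xi_i))\cdot\xi_i-1|$ are at most $CM^2h$. So for any $\chi$ with $|\chi|\le1$,
\[
A_*\le\int|c|+CM^2h\le2,\qquad\sum_ia_i^*\,\E[\psi(k(\xi_i))\cdot\xi_i]\ge\int\chi c-CM^2h .
\]
Let $K$ be the set of points within $M^{-8}/2$ of some $k_i$. By \eqref{eq:close} and Markov's inequality, $\int_{K^c}|c|\le CM^{-7}$. Let $\chi$ be the moving average of $\ind_K\sign(c)$ over windows of radius $h^2$. It has the required support and is $h^{-2}$-Lipschitz. Since $\int|c'|\le1/h$,
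\[
\int\chi c\ \ge\ \int_K|c|-h^2\int|c'|\ \ge\ \int|c|-CM^{-7}.
\]
This proves (ii).
\end{proof}

\section{Landscape of the regularized loss}

Throughout this section $s^2/N\le\lambda\le N$. Every residual $R$ that we use satisfies $\|R\|\le2\sqrt{N\lambda}$. By \eqref{eq:params} this gives
\begin{equation}\label{eq:scales}
s\|R\|\le2N\lambda,\qquad \kappa\|R\|=O_*\Big(\frac{\lambda}{\iota\sqrt m}\Big),\qquad\frac{s^2\|R\|}{\kappa}=O_*(\iota\lambda\sqrt m),\qquad\frac1m\le sN\lambda .
\end{equation}
For $p\in S$ define
\[
P(p)=\langle R,\sk(p\cdot\bx)\rangle,\qquad G(p)=s\,\E[R\,\sk'(p\cdot\bx)\,z]\in\R^{d+1},
\]
and let $G^\perp$ be the component of $G$ orthogonal to $S$. Note that $|G|\le s\|R\|\le2N\lambda$. Let $\bar e$ be the projection of $e$ onto $S$, so that $\bar e\cdot\bx=1$.

\subsection{Descent direction}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For a neuron $\theta_j=(a,w)$ put
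\[
V_j=a\langle R,\sk(w\cdot x)\rangle+\tfrac\lambda2|\theta_j|^2+\tfrac{\lambda\iota m}4|w|^4,\qquad X^1=\tfrac12(a,w),\qquad X^2=(a,q).
\]
We show that
\begin{equation}\label{eq:neuron}
X^b\cdot\nabla_{\theta_j}F\ge V_j-\gamma\lambda\big(|\theta_j|^2+1/m\big)
\end{equation}
holds for $b=1$ when $|p|\ge\iota/\sqrt m$, and for $b=2$ when $|p|\le2\iota/\sqrt m$.

By \eqref{eq:ode}, $X^1\cdot\nabla_{\theta_j}F\ge V_j-\frac12a\kappa^2\langle R,\sk''(w\cdot x)\rangle$. If $|p|\ge\iota/\sqrt m$, then $\sqrt{\kappa/|p|}\le\iota^4$. By \eqref{eq:smooth} and \eqref{eq:scales}, the last term is then $O_*(\iota^3)\lambda|a|/\sqrt m$. This gives \eqref{eq:neuron} for $b=1$.

For $b=2$, since $q\cdot x=s\,q\cdot z$,
\[
X^2\cdot\nabla_{\theta_j}F=a\langle R,\sk(w\cdot x)\rangle+\lambda(a^2+|q|^2)+as\langle R,\sk'(w\cdot x)\,q\cdot z\rangle+\lambda\iota m|w|^2|q|^2 .
\]
The last term is at least $\frac12\lambda\iota m(|w|^4-|p|^4)$. The third differs from $a\,q\cdot G(p)$ by at most
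\[
C|a||w|^2s^2\|R\|/\kappa=O_*(\iota\lambda\sqrt m)\,|a||w|^2\le\tfrac{\lambda\iota m}4|w|^4+O_*(\iota)\lambda a^2 .
\]
Next, $\sk'(p\cdot\bx)=\E_g\ind\{p_g\cdot\bx>0\}$ with $p_g=p+\kappa g\bar e$, which is nonzero almost surely. Hence $q\cdot G(p)=\E_g\lim_{c\downarrow0}\Phi_R(cp_g+q)$, and
\[
|a\,q\cdot G(p)|\le\cD(R)|a||q|\le(1+\gamma)\tfrac\lambda2(a^2+|q|^2).
\]
Together with $|p|\le2\iota/\sqrt m$, these bounds give \eqref{eq:neuron} for $b=2$.

Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On neuron $j$ set $X=\omega X^1+(1-\omega)X^2$, with $\omega$ evaluated at $\sqrt m|p|/\iota$. On the skip weights set $X=\beta-\xi_0/N$. The bounds on $|X|$ and $\dv X$ follow, because differentiating the cutoff contributes only $\frac12p\cdot\nabla_p\omega=O(1)$ per neuron. The skip weights contribute at least $\langle R,(N\beta-\xi_0)\cdot x\rangle+\frac\lambda2|\beta|^2-2\lambda/N^2$ to $X\cdot\nabla F$. Summing, and using $|\theta|^2\le2N$,
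\[
X\cdot\nabla F\ge\langle R,f-\xi_0\cdot x\rangle+F-\tfrac12\|R\|^2-\frac{C\lambda}{N^2}\ge F+\langle R,\tf-\xi_0\cdot x\rangle-\frac{C\lambda}{N^2}.
\]
Now apply Lemma~\ref{lem:cert}(i), noting that $s^{3/2}\|R\|=O_*(\iota^5)\lambda$.
\end{proof}

\subsection{Escape paths}

Fix an index $j$ and all parameters $\theta_{-j}$ other than $\theta_j$. In this subsection $R$ is the residual of the network \emph{without} neuron $j$, and $P,G$ are defined from it. Call $\theta_{-j}$ \emph{deficient} if
\[
|\theta_{-j}|^2\le2N,\qquad\|R\|\le2\sqrt{N\lambda},\qquad\cD(R)\ge(1+\gamma/2)\lambda .
\]
Assume this, and put $\rho=\sqrt{2N/m}$. We use the coordinates $\zeta=(a,p)\in\R\times S$ and $\tilde q=q+aG^\perp(p)/\lambda$ for $\theta_j$. This change of variables is a bijection and preserves Lebesgue measure. Define
\[
U(\zeta)=a\big(P(p)+p\cdot G(p)\big)+\frac{a^2}2\Big(\lambda-\frac{|G^\perp(p)|^2}{\lambda}\Big)+\frac\lambda2|p|^2 .
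\]

\begin{claim}\label{cl:energy}
If $|\zeta|,|\tilde q|\le3N\rho$, then $\big|F(\theta)-F(\theta_{-j},0)-U(\zeta)-\frac\lambda2|\tilde q|^2\big|\le\tau$.
\end{claim}
\begin{proof}
Here $|a|,|w|=O_*(m^{-1/2})$, and
\[
F(\theta)-F(\theta_{-j},0)=a\langle R,\sk(w\cdot x)\rangle+\tfrac\lambda2|\theta_j|^2+\tfrac12a^2\|\sk(w\cdot x)\|^2+\tfrac{\lambda\iota m}4|w|^4 .
\]
By Taylor expansion around $p\cdot\bx$, the first term is $a(P(p)+w\cdot G(p))$ up to an error $C|a||w|^2s^2\|R\|/\kappa$. By \eqref{eq:scales}, this error and the last two terms add up to $O_*(\iota)\lambda/m\le\tau$. Completing the square in $q$ gives the claim.
\end{proof}

\begin{lemma}[Escape path]\label{lem:path}
From every $\zeta$ with $|\zeta|\le\rho$ there is a continuous path in the ball of radius $2N\rho$ along which $U\le U(\zeta)+7\tau$, and at whose end $U\le U(\zeta)-N\tau$.
\end{lemma}
\begin{proof}
\emph{Step 1: two approximations.}
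Define $P_0,G_0,U_0$ like $P,G,U$ with $\sigma$ in place of $\sk$. Then $U_0$ is positively $2$-homogeneous. Let $\mathcal C$ be the cone $\{|p|\ge\iota|a|\}$. At nonzero points of $\mathcal C$ in the ball of radius $2N\rho$, we have $|a|\sqrt{\kappa/|p|}\le\sqrt{|a|\kappa/\iota}=O_*(\iota^4/\sqrt m)$. By \eqref{eq:smooth}, \eqref{eq:scales} and the independence of $z$ and $\bx$,
\[
|a||P-P_0|=O_*(\iota^3\lambda/m),\qquad|a||G-G_0|=O_*(\iota^4\lambda/\sqrt m).
\]
So $|U-U_0|\le\tau$ on $\mathcal C$ within this ball. Next let
\[
U_1(a,p)=aP(p)+\frac{a^2}2\Big(\lambda-\frac{|G^\perp(p)|^2}\lambda\Big).
\]
On the part of the ball where $|p|\le\iota\rho$, we have $|U-U_1|=O_*(\iota)\lambda/m\le\tau$.

\emph{Step 2: a ray of negative energy.}
Some unit vector $w=p+q$ with $p\ne0$ has $|\Phi_R(w)|\ge(1+\gamma/3)\lambda$. Let $\hat p=p/|p|$. Since $\Phi_R(w)=|p|\Phi_R(\hat p)+q\cdot G_0^\perp(\hat p)$, Cauchy--Schwarz gives
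\[
D^2:=\Phi_R(\hat p)^2+|G_0^\perp(\hat p)|^2\ge(1+\gamma/3)^2\lambda^2 .
\]
Choose $a_0\in\{\pm1\}$ with $a_0\Phi_R(\hat p)\le0$, and let $\zeta_0=\big(a_0,\ (|\Phi_R(\hat p)|/\lambda+\iota)\hat p\big)\in\mathcal C$. Using $P_0(p)+p\cdot G_0(p)=\Phi_R(p)$ we find
\[
U_0(\zeta_0)=\tfrac\lambda2\big(1+\iota^2-D^2/\lambda^2\big),\qquad|\zeta_0|^2\le5D^2/\lambda^2 .
\]
Hence $U_0(\zeta')\le-\gamma\lambda|\zeta'|^2/30$ for all $\zeta'$ on the ray through $\zeta_0$. At radius $N\rho$ this is at most $-N^2\tau$.

\emph{Step 3: starting in the cone.}
Let $\zeta'\in\mathcal C$ with $|\zeta'|\le2\rho$. If $U_0(\zeta')\le-\tau$, move radially to $N\zeta'$. Otherwise move radially to $0$, and then out along the ray of Step 2 to radius $N\rho$. In both cases $U_0$ never exceeds $U_0(\zeta')+\tau$, and it ends below $U_0(\zeta')-(N^2-1)\tau$.

\emph{Step 4: starting outside the cone.}
Let $\zeta=(a,p)$ with $|p|<\iota|a|$. Keep $a$ fixed. Within the closed ball $\{p'\in S:|p'|\le\iota|a|\}$, consider the path component of $p$ in $\{p':U_1(a,p')<U_1(\zeta)+\tau\}$. If it meets the boundary sphere, move there and continue with Step 3.

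Otherwise $U_1(a,\cdot)$ attains its minimum over this component at an interior point $p_1$, and we move to $p_1$. Consider the operator $\mathcal G=p\cdot\nabla_p+\kappa^2\partial_{\bar e}^2$. By \eqref{eq:ode} and $\bar e\cdot\bx=1$, we have $\mathcal GP=P$ and $\mathcal GG=0$. At the local minimum $p_1$,
\[
0\le\mathcal GU_1=aP(p_1)-\frac{a^2\kappa^2}{\lambda}|\partial_{\bar e}G^\perp(p_1)|^2 .
\]
So $\Psi(c):=U_1(ca,p_1)=b_1c+b_2c^2$ has $b_1=aP(p_1)\ge0$. There are two cases.
\begin{itemize}
\item If $b_2\ge-\tau$ or $\Psi'(1)\ge0$, then $\Psi\le\Psi(1)+\tau$ on $[0,1]$. Move to $(0,p_1)\in\mathcal C$ and continue with Step 3.
\item Otherwise $\Psi(c)\le\Psi(1)-\tau(c-1)^2$ for $c\ge1$. Move to $(Na,p_1)$ and stop.
\end{itemize}

By Step 1, $U$ rises by at most $4\tau$ during Step 4, and by at most $3\tau$ more during Step 3. It ends below $U(\zeta)+7\tau-(N-1)^2\tau\le U(\zeta)-N\tau$.
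\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
On the event in the lemma, $|\theta|^2\le2N$, so some neuron has $|\theta_j|\le\rho$. Removing it changes the residual by $O_*(1/m)$ in $L^2$. By \eqref{eq:scales}, $\theta_{-j}$ is then deficient. Since $m=s^{-O(1)}$, it suffices to bound, for a fixed $j$, the probability that $\theta_{-j}$ is deficient and $|\theta_j|\le\rho$. On this event $|\zeta|\le\rho$ and $|\tilde q|\le3N\rho$.

Write $\mu=He^{-F/\tau}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fisher}
\int_{|\theta|\le N}|\nabla H|\,e^{-F/\tau}\le\sqrt{I(\mu)} .
\end{equation}
Fix a deficient $\theta_{-j}$ and $|\tilde q|\le3N\rho$, and view $H$ as a function of $\zeta$ on the ball $\Omega=\{|\zeta|\le3N\rho\}$, which has dimension at most $4$. On $\Omega$, both $U/\tau$ and the map $\zeta\mapsto\theta_j$ are $s^{-O(1)}$-Lipschitz. Tile $\R\times S$ by closed cubes of side $s^{C}$, and write $3Q$ for the concentric cube with three times the side of $Q$. Take $C$ so large that, whenever $Q$ meets the ball of radius $2N\rho$, we have $3Q\subset\Omega$ and $U$ varies by at most $\tau$ on $3Q$.

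Let $Q_0$ be a cube containing a point $\zeta$ with $|\zeta|\le\rho$. Lemma~\ref{lem:path} gives distinct cubes $Q_0,\dots,Q_L$, each meeting the path and touching the next, with $Q_L$ containing the endpoint. The $L^1$ Poincar\'e inequality on $3Q_i$ gives $|\int_{Q_i}H-\int_{Q_{i+1}}H|\le C\int_{3Q_i}|\nabla_\zeta H|$. The cubes $3Q_i$ have bounded overlap. Sum over $i$, multiply by $e^{-U(\zeta)/\tau}$ and use the bounds on $U$ along the path:
\[
\int_{Q_0}He^{-U/\tau}\le Ce^{-N}\int_\Omega He^{-U/\tau}+C\int_\Omega|\nabla_\zeta H|\,e^{-U/\tau}.
\]
Now sum over the $s^{-O(1)}$ choices of $Q_0$. Multiply by $\exp\big(-(F(\theta_{-j},0)+\frac\lambda2|\tilde q|^2)/\tau\big)$, and integrate over $\tilde q$ and the deficient $\theta_{-j}$. By Claim~\ref{cl:energy}, the weight becomes $e^{-F/\tau}$ up to a constant factor. All points involved have $|\theta|\le N$. The lemma follows from $\int He^{-F/\tau}=1$ and \eqref{eq:fisher}.
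\end{proof}

\subsection{Approximate stationarity implies low cost}

\begin{lemma}\label{lem:stationary}
Let $\mathcal S=\{\lambda(A_*+1/N)<F<N\lambda\}$. Then $\mu(\mathcal S)\le1/N+s^{-O(1)}\sqrt{I(\mu)}$.
\end{lemma}
\begin{proof}
Write $\mu=He^{-F/\tau}$ and let
\[
W=\min\{e^{-F/\tau},e^{-\lambda(A_*+1/N)/\tau}\}-\min\{e^{-F/\tau},e^{-N\lambda/\tau}\}.
\]
Then $W$ is Lipschitz and supported in $\{|\theta|^2\le2N\}$. Also $0\le W\le e^{-F/\tau}$, and $\tau\nabla W=-\ind_{\mathcal S}e^{-F/\tau}\nabla F$ almost everywhere. From $\int\dv(HWX)=0$ and \eqref{eq:fisher},
\[
\int_{\mathcal S}X\cdot\nabla F\,d\mu=\tau\int W\,(H\dv X+X\cdot\nabla H)\le C\tau md+\tau N\sqrt{I(\mu)} .
\]
On $\mathcal S$, Lemma~\ref{lem:descent} gives $X\cdot\nabla F\ge\lambda/(2N)$ outside the event of Lemma~\ref{lem:escape}. On that event $|X\cdot\nabla F|\le s^{-O(1)}$. Since $\tau m=\lambda/N^4$,
\[
\mu(\mathcal S)\le Cd/N^3+s^{-O(1)}\big(e^{-N}+\sqrt{I(\mu)}\big).
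\]
The lemma follows because $d\le N$ and $s^{-O(1)}$ is a fixed power of $N$.
\end{proof}

\section{Convergence within one epoch}

In this section $t$ denotes time. We use two standard facts. Let $V$ be smooth and equal to $\frac\lambda2|\theta|^2$ outside a compact set, and let $d\Theta_t=-\nabla V(\Theta_t)\,dt+\sqrt{2\tau}\,dB_t$ for a Brownian motion $B_t$.
\begin{enumerate}
\item[(F1)] If $\Theta_0$ is a non-degenerate Gaussian, then $\Theta_t$ has a smooth positive density $\mu_t$. The free energy $\mathcal F_t=\E V(\Theta_t)+\tau\int\mu_t\log\mu_t$ satisfies $\frac{d}{dt}\mathcal F_t=-\tau^2\int|\nabla\log\mu_t+\nabla V/\tau|^2d\mu_t$ \citep[Section~5.2]{bakry2014}.
\item[(F2)] Suppose $\hat\Theta$ solves the same equation from the same point, with an additional adapted drift $b_t$. Then the relative entropy of the law of $\hat\Theta$ with respect to that of $\Theta$ on $[0,T]$ is at most $\frac1{4\tau}\E\int_0^T|b_t|^2dt$ \citep[Proposition~1, with data processing]{lehec2013}.
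\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $\theta^{(0)}$ be the starting point and $\theta^{(n)}$ the iterates. Multiply $F-\frac\lambda2|\theta|^2$ by a smooth cutoff to obtain $V$ as above, with $\frac\lambda2|\theta|^2\le V\le F$ everywhere and $V=F$ on the ball $\mathcal B=\{|\theta|\le T\}$. Start the diffusion at $\Theta_0\sim N(\theta^{(0)},2\eta\tau I)$.

\emph{Step 1: the diffusion.}
The number of parameters is $D\le5md$, so $\tau D\le5\lambda/N^3$. Hence
\[
\mathcal F_0\le\E F(\Theta_0)+\tfrac{\tau D}2\log\tfrac1{\eta\tau}\le8\lambda .
\]
The Gibbs variational principle gives $\tau\int\mu_t\log\mu_t+\frac\lambda4\E|\Theta_t|^2\ge-\frac{\tau D}2\log(4\pi\tau/\lambda)\ge0$, so $\mathcal F_t\ge\frac12\E V(\Theta_t)$. By (F1),
\[
\E V(\Theta_t)\le16\lambda,\qquad\E|\Theta_t|^2\le32,\qquad\frac1T\int_0^TI(\mu_t)\,dt\le\frac{8\lambda}{\tau^2T}.
\]
If $V<N\lambda$ then $F=V$. So $\Pr[F(\Theta_t)\ge N\lambda]\le16/N$. Let $t$ be uniform on $[0,T]$. For $C_2$ large, Lemma~\ref{lem:stationary} shows that $F(\Theta_t)\le\lambda(A_*+1/N)$ with probability at least $1-18/N$.

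\emph{Step 2: the diffusion stays in $\mathcal B$.}
By \eqref{eq:ode},
\[
\theta\cdot\nabla F\ge2\|R\|^2+\Big\langle R,\ 2\tf-N\beta\cdot x-\kappa^2\sum_ja_j\sk''(w_j\cdot x)\Big\rangle\ge-O_*(1+|\theta|^2).
\]
Apply It\^o's formula to $|\Theta_t|^2$ up to the exit time from $\mathcal B$, and use $\E|\Theta_t|^2\le32$. This gives $T^2\Pr[\text{exit by time }T]=O_*(T)$, so the exit probability is at most $1/N$.

\emph{Step 3: grid times.}
On $\mathcal B$, the first two derivatives of $F$ and the second moment of a single-sample gradient are $T^{O(1)}$. Let $n=\lfloor t/\eta\rfloor$. The expectation of $|F(\Theta_t)-F(\Theta_{n\eta})|$ on the event of no exit is at most $T^{O(1)}\sqrt\eta\le\lambda/N^2$, for $C_3$ large. So with probability at least $1-20/N$,
\begin{equation}\label{eq:good}
\Theta\text{ stays in }\mathcal B\text{ on }[0,T]\quad\text{and}\quad F(\Theta_{n\eta})\le\lambda(A_*+2/N).
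\end{equation}

\emph{Step 4: the algorithm.}
Define $\hat\Theta$ by $\hat\Theta_0=\theta^{(1)}$ and $d\hat\Theta_t=-\widehat\nabla F(\hat\Theta_{i\eta})\,dt+\sqrt{2\tau}\,dB_t$ on each interval $[i\eta,(i+1)\eta)$. Once it has left $\mathcal B$, let it follow the drift $-\nabla V$ instead. Until then, $\hat\Theta_{i\eta}=\theta^{(i+1)}$.

The relative entropy of $\hat\Theta_0$ with respect to $\Theta_0$ is at most $\eta\,\E|\widehat\nabla F(\theta^{(0)})|^2/(4\tau)$. The drift difference vanishes after the exit, and has second moment at most $T^{O(1)}\eta$ because the batch size is $1/\eta$. By the chain rule and (F2), the two path laws have relative entropy at most $T^{O(1)}\eta$. By Pinsker's inequality they are within $1/N$ in total variation, for $C_3$ large. So \eqref{eq:good} holds for $\hat\Theta$ with probability at least $1-21/N$. Since $n+1$ is uniform on $\{1,\dots,T/\eta\}$, this proves the lemma.
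\end{proof}

\section{Structure of approximate minima}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The hypothesis gives $\|R\|^2\le12s^2/N$ and $\sum_j|a_j||w_j|\le\frac12|\theta|^2\le A_*+2/N$. Choose a generic line $v'+\R u$ on which the conditional mean of $R^2$ is at most $C\ell\|R\|^2$. In the line model take the line itself. In the centered model such a line exists by Lemma~\ref{lem:generic}(ii), since the density of $t_2$ on $[1,2]$ is at least $1/(C\ell)$.

For a function $f$ of the input, write $\bar f(x)=\E f(x+sz)$. Let $\omega_j^2=\kappa^2+s^2|w_j^\circ|^2$. Put $c_j=a_j|w_j+\omega_jge|$, and let $\hat w_j$ be the unit vector along $\pm(w_j+\omega_jge)$ with $\hat w_j\cdot u>0$. For the student and some vector $w_0$,
\[
\bar f(x)=\sum_j\E[c_j\,\sigma(\hat w_j\cdot x)]+w_0\cdot x .
\]
Moreover
\begin{equation}\label{eq:mass}
\sum_j|a_j|\omega_j\le Cs^{9/10},\qquad\sum_j\E|c_j|\le A_*+3/N .
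\end{equation}

\emph{Step 1: the loss controls the gradient jumps.}
Let $J_f(t)\in\R^{d+1}$ be the coefficient vector of the tangent affine function of $f$ at $x=v'+tu$, that is, $J_f=(\nabla f,\ f-x^\circ\cdot\nabla f)$. For $f=\sigma(w\cdot x)$ with $w\cdot u>0$, we have $J_f(t)=w\,\ind\{t>k(w)\}$.

Call $\phi:\R\to\R^{d+1}$ a \emph{test function} if $|\phi|\le1$ and $\phi$ is $2M^{32}$-Lipschitz, constant on $(-\infty,-\ell]$ and zero on $[\ell,\infty)$. Let $\cL_f(\phi)=-\int\phi'\cdot J_f\,dt$. Then
\begin{align*}
\cL_{\bar f}(\phi)&=\phi(-\ell)\cdot w_0+\sum_j\E[c_j\,\phi(k(\hat w_j))\cdot\hat w_j],\\
\cL_{\tf}(\phi)&=\phi(-\ell)\cdot\xi_0+\sum_ia_i^*\,\E[\phi(k(\xi_i))\cdot\xi_i].
\end{align*}
Gaussian integration by parts gives $\nabla\bar R(x)=\E[R(x+sz)\,z^\circ]/s$. So for $|t|\le\ell$,
\[
|J_{\bar R}(t)|\le CM^2s^{-1}\big(\E_zR(v'+tu+sz)^2\big)^{1/2}.
\]
The density of $N(0,\ell^2)$ is at least $1/(C\ell)$ on $[-\ell,\ell]$. Therefore $\int_{-\ell}^\ell|J_{\bar R}|\le CM^4\|R\|/s\le CM^{-46}$. Also, averaging $\tf$ over $sz$ moves each $\xi_i$ by at most $s|g|$ and its knot by at most $2Ms|g|$. This changes $\cL_{\tf}(\phi)$ by at most $CM^{33}s$. Hence, for every test function,
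\begin{equation}\label{eq:test}
|\cL_{\bar f}(\phi)-\cL_{\tf}(\phi)|\le M^{-8}.
\end{equation}

\emph{Step 2: alignment.}
The certificate $\psi$ is a test function with $\psi(-\ell)=0$. By \eqref{eq:mass}, \eqref{eq:test} and Lemma~\ref{lem:cert}(ii),
\begin{equation}\label{eq:slack}
\sum_j\E\big[|c_j|\big(1-|\psi(k(\hat w_j))\cdot\hat w_j|\big)\big]\le A_*+3/N-\cL_{\bar f}(\psi)\le CM^{-7}.
\end{equation}
For a unit vector $w$ with $w\cdot u>0$ and knot $k$, define
\[
\dis(w)=\min\Big\{1,\ \min_{i\ge1}\big(|w-w_i^*|+M|k-k_i|\big)\Big\}.
\]
We claim that $\dis(w)\le2M^{-7}+3M^2\sqrt{1-|\psi(k)\cdot w|}$. This is clear if $\chi(k)=0$. Otherwise $|k-k_i|\le M^{-8}$ for some $i$, so $\dis(w)\le|w-\nu(k)|+2M^{-7}$. By \eqref{eq:nu}, $|w+\nu(k)|\ge(w+\nu(k))\cdot u/|u|\ge M^{-2}$. Hence
\[
1-|\psi(k)\cdot w|\ge1-|\nu(k)\cdot w|\ge\tfrac12\min_\pm|w\pm\nu(k)|^2\ge\frac{|w-\nu(k)|^2}{8M^4},
\]
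which proves the claim. By \eqref{eq:slack} and Cauchy--Schwarz,
\begin{equation}\label{eq:align}
\sum_j\E[|c_j|\dis(\hat w_j)]\le CM^{-3/2}.
\end{equation}
The map $w\mapsto\min_{i,\pm}\big|w\pm|w|w_i^*\big|$ is $2$-Lipschitz, so \eqref{eq:align} and \eqref{eq:mass} give part (ii) of Theorem~\ref{thm:main}.

\emph{Step 3: uniform error.}
Fix an input $x$ and let $\hat x=x/|x|$. Define
\[
\phi(t)=\hat x\ \ (t\le-\ell),\qquad\phi(t)=\sigma(\nu(t)\cdot\hat x)\,\nu(t)\ \ (|t|\le\ell-1),\qquad\phi(t)=0\ \ (t\ge\ell),
\]
and interpolate linearly in between. This is a $2M$-Lipschitz test function, and $\phi(k_i)\cdot w_i^*=\sigma(w_i^*\cdot\hat x)$. For every unit $w$ with $w\cdot u>0$ it follows that
\[
|\sigma(w\cdot\hat x)-\phi(k(w))\cdot w|\le2\dis(w).
\]
So \eqref{eq:align} gives $\big|\bar f(x)/|x|-\cL_{\bar f}(\phi)\big|\le CM^{-3/2}$. Likewise, \eqref{eq:close} gives $\big|f_*(x)/|x|-\cL_{\tf}(\phi)\big|\le CM^2h$. With \eqref{eq:test} we obtain $|\bar f(x)-f_*(x)|\le CM^{-3/2}|x|$. Finally, the student and its exact-ReLU version each differ from $\bar f$ by at most $\sum_j|a_j|\omega_j\le Cs^{9/10}$.
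\end{proof}

\section{Lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $n=m_*-1$ and
\[
b(r)=2^{-n}\sum_{i=0}^n(-1)^i\binom ni\,\sigma\Big(r+\frac12-\frac in\Big).
\]
This function is supported in $[-\frac12,\frac12]$ and $|b|\le1$. Its second difference with step $1/n$ at a central knot has size at least $1/(n(n+1))$, so $\sup|b|\ge1/(4m_*^2)$. Its Fourier transform has modulus $|\sin(\omega/2n)|^n/\omega^2$, which is at most $2^{-n}/n^2$ for $|\omega|\le n$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\sup_r|\E\,b(r+cg)|\le2^{-n}+e^{-c^2n^2/2}\qquad(c>0).
\end{equation}
Take $e^{\Omega(d)}$ unit vectors $w\in\R^d$ whose pairwise inner products are at most $1/2$ in absolute value. The teachers $f_w(x)=\frac12b(w\cdot x^\circ)$ have the stated parameters.

For $w\ne w'$, the component of $w$ orthogonal to $w'$ has length at least $\sqrt3/2$. Integrating first over $z$ in that direction and using \eqref{eq:fourier},
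\[
|\langle f_w,f_{w'}\rangle|\le2^{-n}+e^{-3s^2n^2/8}\le\alpha^2/2 .
\]
Suppose $L$ teachers have $|\langle\phi,f_w\rangle|>\alpha$. Summing them with the appropriate signs and applying Cauchy--Schwarz gives $L^2\alpha^2\le L+L^2\alpha^2/2$. Hence $L\le2/\alpha^2$.
\end{proof}

\end{document}
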